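# How much can SCoRE sets gain over confidence bands? A sharp bound for isotropic Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simultaneous confidence region of excursion (SCoRE) sets calibrate their critical value on a level set of the target function, whereas a simultaneous confidence band uses the whole domain. We determine how much this gains on $[0,1]^d$, $d\ge2$, when the limiting noise is a continuous, stationary and isotropic Gaussian field of unit variance. Suppose the target is continuous and a fixed fraction of the volume lies on each side of the level. Then the SCoRE critical value is at least $\sqrt{1-1/d}$ times that of the band, minus a remainder that is bounded uniformly over all covariances. Regular level sets attain this bound. The remainder tends to zero whenever the correlations at distinct points do. The proof rests on an explicit formula for the supremum of such a field over a regular set of any positive dimension. Its error is additive, whereas the Dudley–Fernique theorem loses a constant factor. We also show that, up to an additive constant, balls and their boundaries have the smallest critical values for a given enclosed volume.

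## 1 Introduction

The critical value of a simultaneous procedure has long been read as a measure of how many statements it protects. In Scheffé (1953) it reflects the dimension of a space of contrasts. In Bickel and Rosenblatt (1973) it counts the bandwidths that fit into an interval, and in Adler and Taylor (2007) it is expressed through the geometry of the domain.

Inference on excursion sets offers two such values. Inverting a simultaneous confidence band (SCB), as in Ren et al. (2022), requires a quantile of the supremum of the noise over the whole domain. The sets of Sommerfeld et al. (2018), and the more general SCoRE sets of Telschow, Ren and Schwartzman (2023), hereafter TRS, require the supremum only over a level set of the target. TRS identify this oracle distribution without any transversality assumption. In their regression example it lowers Scheffé's $K$ degrees of freedom to $K-1$ for a non-zero parameter. Their general theorem does not say how large the gain can be. We answer this question for isotropic Gaussian noise.

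**Our Contributions.** Unless stated otherwise, the noise $G$ is a continuous, stationary and isotropic Gaussian field of unit variance on $\mathbb R^d$, $d\ge 2$. Its covariance need not be smooth, monotone or positive, and any number of length scales may be present.

We attach two explicit numbers $\Lambda$ and $\Delta\le2$ to the spectral measure of $G$. Theorem 1 shows that, with high probability,
$$\sup_{Z}|G|=\sqrt{2k}\,\Lambda+O(\Delta)$$
for every compact $Z$ that satisfies a mass condition and a covering condition of dimension $k$. The implied constant does not depend on $G$. The order of the remainder cannot be improved in general (Proposition 1).

Our second contribution is the resulting limit on SCoRE sets over $[0,1]^d$. If the target is continuous and a fixed fraction of the volume lies on each side of the level, then
$$q_{\rm SCoRE}\ \ge\ \sqrt{1-1/d}\;q_{\rm SCB}-O(\Delta),$$
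with equality for regular level sets (Theorem 2). Data-driven critical values cannot avoid this bound. Near a linear target, neither can regions of any other form (Proposition 2). The bound fails if isotropy is dropped (Proposition 3).

Third, TRS suggest in the caption of their Figure 4 that, under stationarity, critical sets of smaller volume have smaller critical values. Theorem 3 gives a rigorous counterpart for isotropic noise: an isoperimetric inequality that holds up to an additive constant.

**Connections to the Literature.** The entropy bounds of Dudley (1967) and Fernique (1975), and the majorizing measure theorem of Talagrand (1987), determine Gaussian suprema up to constant factors. They therefore cannot distinguish $\sqrt{1-1/d}$ from $1$.

For fields with a single shrinking length scale, the factor can be read off extreme value limits; see Piterbarg (1996), and Qiao and Polonik (2018, 2019) for manifolds and level sets. Those limits are more precise than our formula. They require a prescribed local form of the covariance and a regular index set.

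The concave majorant that defines $\Lambda$ comes from the generalized random energy model of Derrida (1985) and Bovier and Kurkova (2004). The cube-root corrections on trees are studied by Fang and Zeitouni (2012) and Mallein (2015). The closest Euclidean result known to us is Arguin and Ouimet (2016), who find the first order of the maximum of a planar free field with scale-dependent variance. These works fix a variance profile and let the number of scales grow.

What is new here is an additive estimate that is uniform over all isotropic covariances and whose lower half covers arbitrarily irregular level sets. The proof uses a barrier theorem of Jaffuel (2012). Our embedding of a tree into a set follows an idea used by Keleti et al. (2014) to construct Lipschitz maps onto cubes.

**Organization of the Article.** Section 2 fixes notation and Section 3 states the supremum theorem. Section 4 draws the consequences for SCoRE sets, and Section 5 discusses their limits. The proofs are in the appendices.

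## 2 Notations and Definitions

Let $S=[0,1]^d$. We write $|s|$ for the Euclidean norm and ${\rm vol}$ for Lebesgue measure. Balls are closed. For $\mu,c\in C(S)$ put
$$\mathcal U_c=\{\mu>c\},\qquad \mathcal L_c=\{\mu<c\},\qquad \mu^{-1}_c=\{\mu=c\}.$$
A hat indicates that $\mu$ is replaced by an estimator $\hat\mu_N$. The SCoRE statement with critical value $q$ is
$$\hat{\mathcal U}_{c+q\tau_N\sigma}\subseteq\mathcal U_c\quad\text{and}\quad\hat{\mathcal L}_{c-q\tau_N\sigma}\subseteq\mathcal L_c. \tag{1}$$
Here $\tau_N\to0$, and the function $\sigma$ is bounded away from $0$ and $\infty$.

**Definition 1 (Critical Value).** For a continuous random field $G$, a non-empty compact set $Z$ and $\alpha\in(0,1)$, let
$$q_\alpha(Z)=\inf\Big\{q:\ \mathbb P\big[\sup\nolimits_Z|G|\le q\big]\ge1-\alpha\Big\}.$$

Suppose that $(\hat\mu_N-\mu)/(\tau_N\sigma)$ converges weakly to $G$ in $C(S)$. By Corollary 3 of TRS, all limit points of the probability of (1) lie between $\mathbb P[\sup_Z|G|<q]$ and $\mathbb P[\sup_Z|G|\le q]$, where $Z=\mu_c^{-1}$. Thus $q_\alpha(\mu_c^{-1})$ is the oracle critical value of SCoRE sets, and $q_\alpha(S)$ is that of the SCB.

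**Definition 2 (Scale Profile).** Let $G$ be stationary with unit variance and covariance $r(s)=\int\cos\langle\xi,s\rangle\,\nu(d\xi)$. Put
$$F(0)=0,\qquad F(n)=\nu\{|\xi|\le e^n\}\quad(n\ge1).$$
Let $\bar F$ be the least concave majorant of this sequence, interpolated linearly on $[0,\infty)$. Define
$$\sigma_j^2=F(j)-F(j-1),\qquad b_j=\sqrt{\bar F(j)-\bar F(j-1)},$$
$$\Lambda=\sum_{j\ge1}b_j,\qquad \Delta=\sum_{j\ge1}j^{-2/3}\,b_j .$$

The sequence $(b_j)$ is non-increasing and $\sum_j b_j^2=1$. Lemma 1 shows that
$$b_1\le\Delta\le\min\{2,\ 6b_1^{1/3}\}. \tag{2}$$
It also shows that $\Delta\to0$ along every sequence of fields with $r(s)\to0$ for all $s\ne0$.

*Remark 1.* If $\nu$ is concentrated on $|\xi|=e^n$, then $\Lambda=\sqrt n$. If half of its mass is moved to $|\xi|=e^{10n}$, then $\Lambda=\sqrt{8n}$. Counting resolution elements at the finest scale would suggest $\sqrt{10n}$ instead.

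## 3 A Supremum Theorem for Isotropic Fields

### 3.1 Assumptions

Let $Z\subset\mathbb R^d$ be non-empty and compact, $k\in(0,d]$ and $L\ge1$.

- **(A1)** We have $d\ge2$, and $G$ is a centered, stationary and isotropic Gaussian field on $\mathbb R^d$ with unit variance and continuous sample paths.
- **(A2)** The set $Z$ carries a Borel probability measure $\pi$ with $\pi(B)\le L\rho^k$ for every ball $B$ of radius $\rho>0$.
- **(A3)** For every $\rho\in(0,1]$, the set $Z$ can be covered by at most $L\rho^{-k}$ balls of radius $\rho$.

*Remark 2.* Assumption (A2) says that $Z$ is at least $k$-dimensional, and (A3) says that it is at most $k$-dimensional. The cube $S$ satisfies both with $k=d$. The number $k$ need not be an integer.

### 3.2 The Supremum Theorem

**Theorem 1.** *Assume (A1). Then $\Lambda<\infty$. For each $\varepsilon\in(0,1)$ there is a constant $C$, depending only on $d,k,L,\varepsilon$, such that:*

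*(i) under (A2),*
$$\mathbb P\Big[\sup\nolimits_ZG\ge\sqrt{2k}\,\Lambda-C\Delta\Big]\ge1-\varepsilon;$$

*(ii) under (A3),*
$$\mathbb P\Big[\sup\nolimits_Z|G|\le\sqrt{2k}\,\Lambda+C\Delta\Big]\ge1-\varepsilon.$$

In the leading term the covariance enters only through $\Lambda$, and the set only through $k$. Comparing $Z$ with $S$ therefore eliminates $\Lambda$.

**Corollary 1.** *Assume (A1) and let $\alpha\in(0,1)$. There is $C=C(d,k,L,\alpha)$ such that*
$$q_\alpha(Z)\ge\sqrt{k/d}\;q_\alpha(S)-C\Delta\quad\text{under (A2)},$$
$$q_\alpha(Z)\le\sqrt{k/d}\;q_\alpha(S)+C\Delta\quad\text{under (A3)}.$$

*Remark 3.* Theorem 1 bounds $\sup_ZG$ from below and $\sup_Z|G|$ from above. Corollary 1 therefore also holds for one-sided critical values.

The next result shows that $C\Delta$ cannot be replaced by $o(\Delta)$ in Theorem 1(i).

**Proposition 1.** *Let $d\ge2$, let $Z$ satisfy (A3) and let $\alpha\in(0,1)$. There are $c_0>0$ and a sequence of fields satisfying (A1) along which $\Delta\to0$ and*
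$$q_\alpha(Z)\le\sqrt{2k}\,\Lambda-c_0\Delta .$$

## 4 SCoRE Sets and Confidence Bands

### 4.1 The Gain at a Single Level

**Theorem 2.** *Assume (A1) and let $\alpha\in(0,1)$. Let $\mu,c\in C(S)$ be such that $\{\mu\ge c\}$ and $\{\mu\le c\}$ both have volume at least $v>0$. Then*
$$q_\alpha(\mu_c^{-1})\ \ge\ \sqrt{1-1/d}\;q_\alpha(S)-C(d,v,\alpha)\,\Delta. \tag{3}$$
*If, in addition, $\mu_c^{-1}$ satisfies (A3) with $k=d-1$, then*
$$\Big|\,q_\alpha(\mu_c^{-1})-\sqrt{1-1/d}\;q_\alpha(S)\Big|\le C(d,v,L,\alpha)\,\Delta. \tag{4}$$

*Remark 4.* Every continuous $\mu$ satisfies the volume condition at its median, with $v=1/2$. Hence every continuous target has a level at which (3) holds with a constant depending only on $d$ and $\alpha$.

The condition for (4) holds if $\mu-c$ is continuously differentiable near $S$ with non-zero gradient on $\mu_c^{-1}$. The level set then lies in finitely many Lipschitz graphs.

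*Remark 5.* If $\mu=c$ on a set of fixed positive volume, a case that TRS explicitly admit, then (A2) holds with $k=d$. The gain over the SCB is then only $O(\Delta)$.

Families of levels give intermediate values. For $\mu(s)=s_d$ and levels ranging over the middle-third Cantor set, the preimage satisfies (A2) and (A3) with $k=d-1+\log2/\log3$.

### 4.2 Volume and Critical Values

Small volume does not force a small critical value. By continuity of $G$, finite subsets of $S$ have critical values arbitrarily close to $q_\alpha(S)$. Volume does give a lower bound.

**Theorem 3.** *Assume (A1) and let $\alpha\in(0,1)$. Let $A\subset\mathbb R^d$ be compact with positive volume, and let $B$ be a ball of the same volume. Then*
$$q_\alpha(A)\ge q_\alpha(B)-C\qquad\text{and}\qquad q_\alpha(\partial A)\ge q_\alpha(\partial B)-C,$$
*where $C$ depends only on $d$ and $\alpha$.*

### 4.3 Other Constructions

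In this subsection we observe $\hat\mu=\mu+\tau G$ on $S$.

*Remark 6.* In this model, (1) implies $|G|\le q$ on $\mu_c^{-1}$, even if $q$ depends on the data. Assume (A1) and the volume condition of Theorem 2, and suppose that a random $\hat q$ makes (1) hold with probability at least $1-\alpha$. The proof of Theorem 2, together with Theorem 1, then gives
$$\mathbb P\Big[\hat q\ge\sqrt{1-1/d}\;q_\alpha(S)-C(d,v,\alpha,\varepsilon)\Delta\Big]\ge1-\alpha-\varepsilon .$$
This covers bootstrap and stepwise choices of the critical value.

Now let $\hat{\mathcal U}$ and $\hat{\mathcal L}$ be produced from $\hat\mu$ and $\tau$ by an arbitrary rule. Consider the sections of the undecided region $S\setminus(\hat{\mathcal U}\cup\hat{\mathcal L})$ by lines parallel to the last coordinate axis. We assume that the endpoints of each section are measurable in the data. The *thickness* is the supremum of the diameters of these sections. The following is a standard consequence of Anderson's inequality.

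**Proposition 2.** *Assume (A1). Let $\mu_0(s)=s_d-1/2$, $Z_0=\{s\in S:s_d=1/2\}$ and $0<\rho<q_\alpha(Z_0)$. There is a compact set $\mathcal K\subset C(S)$ such that every such rule satisfies*
$$\limsup_{\tau\to0}\ \inf_{h\in\mathcal K}\ \mathbb P^*_{\mu_0+\tau h}\Big[\hat{\mathcal U}\subseteq\mathcal U_0,\ \hat{\mathcal L}\subseteq\mathcal L_0,\ \text{thickness}\le2\rho\tau\Big]<1-\alpha .$$

Here $\mathbb P^*$ denotes outer probability. Uniformly over $\mathcal K$, the sets in (1) have thickness $(2q+o_{\mathbb P}(1))\tau$. Thus, by Theorem 2 and up to $O(\Delta\tau)$, no rule improves on the inverted SCB by more than the factor $\sqrt{1-1/d}$ in this local minimax sense.

### 4.4 The Role of Isotropy

**Proposition 3.** *Let $d\ge2$ and $\mu(s)=s_d$. There is a sequence of smooth stationary Gaussian fields of unit variance, invariant in law under permutations and reflections of the coordinates, such that $q_\alpha(S)\to\infty$ and*
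$$q_\alpha(\mu_c^{-1})\big/q_\alpha(S)\to1-1/d$$
*for all $c\in[0,1]$ and $\alpha\in(0,1)$.*

Since $1-1/d<\sqrt{1-1/d}$, inequality (3) fails for these fields.

## 5 Discussion

Under isotropic Gaussian noise, calibrating on a regular level set that splits the cube saves one dimension out of $d$, whatever the covariance. Suppose that $\tau_N=N^{-1/2}$ and that the critical values are large. Then SCoRE sets reach the thickness of an inverted SCB with about half of its sample size in the plane, and about two thirds in three dimensions. No choice of a valid critical value saves more to first order.

The constant in our lower bound is not explicit, so the theorem does not replace a numerical calibration at moderate thresholds. The constants also depend on $d$, and we make no claim when the dimension grows. Finally, we have not determined for which covariances Theorem 3 holds with $C=0$.

## A Auxiliary Lemmata

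### A.1 Known Results

We use four facts about centered Gaussian processes $X$ and $Y$ that are continuous on a compact index set. See Adler and Taylor (2007), Boucheron et al. (2013) and Anderson (1955).

- *Slepian's inequality.* If the variances agree and the covariances of $X$ are at least those of $Y$, then $\sup X$ is stochastically at most $\sup Y$.
- *The Sudakov–Fernique inequality.* If the variances of the increments of $X$ are at most those of $Y$, then $\mathbb E\sup X\le\mathbb E\sup Y$.
- *Gaussian concentration.* If all variances of $X$ are at most $V$, then $\mathbb Ee^{\lambda(\sup X-\mathbb E\sup X)}\le e^{\lambda^2V/2}$ for all real $\lambda$.
- *Anderson's inequality.* On a finite index set, $\mathbb P[\max|X+f|\le q]\le\mathbb P[\max|X|\le q]$ for every deterministic $f$.

Attach independent standard normal variables $g_u$ to all finite binary words $u$. Write $u|n$ for the first $n$ digits of $u$, and put
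$$W_n(u)=\sum_{i=1}^ng_{u|i},\qquad\lambda_0=\sqrt{2\log2}.$$
The binary Gaussian case of the survival theorem of Jaffuel (2012) states the following.

**(J)** *There are $a_0<\infty$ and $p_0>0$ such that, with probability at least $p_0$, some infinite binary word $u$ satisfies $W_n(u)\ge\lambda_0n-a_0n^{1/3}$ for all $n\ge1$.*

To match the normalization of that paper, take $V_n=\lambda_0(\lambda_0n-W_n)$. Summing over the two children of the root gives $\mathbb E\sum e^{-V_1}=1$ and $\mathbb E\sum V_1e^{-V_1}=0$. All exponential moments are finite.

### A.2 Lemmas on the Scale Profile

**Lemma 1.**

*(a) If $b_{n+1}<b_n$, then $F(n)=\bar F(n)$.*

*(b) If $b_m>0$, then $\sum_{j\le m}\sigma_j^2/b_j^2\le m$. If $b_m=0$, then $\sigma_m=0$.*

*(c) The inequalities (2) hold. Moreover, $\Delta\to0$ along any sequence with $r(s)\to0$ for all $s\ne0$.*

*Proof.* (a) Otherwise $\bar F(n)$ could be lowered slightly, and the result would still be a concave majorant of $F$.

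(b) Let $D_n=F(n)-\bar F(n)\le0$. Summation by parts and (a) give
$$\sum_{j\le m}\frac{\sigma_j^2-b_j^2}{b_j^2}=\frac{D_m}{b_m^2}-\sum_{n<m}D_n\Big(\frac1{b_{n+1}^2}-\frac1{b_n^2}\Big)=\frac{D_m}{b_m^2}\le0 .$$
If $n$ is the last index with $b_n>0$, then $F(n)=\bar F(n)=1$ by (a). This proves the second claim.

(c) Clearly $b_1\le\Delta$, and the Cauchy–Schwarz inequality gives $\Delta^2\le\sum_j j^{-4/3}\le4$. Splitting the sum at $J=\lceil b_1^{-2}\rceil\le2b_1^{-2}$ gives
$$\Delta\le3b_1J^{1/3}+(3J^{-1/3})^{1/2}\le6b_1^{1/3}.$$
Now suppose that $r\to0$ off the origin, and let $\zeta$ be a standard normal vector. By dominated convergence,
$$\int e^{-|\xi|^2/2}\,\nu(d\xi)=\mathbb E\,r(\zeta)\to0 .$$
Hence $F(n)\to0$ for every $n$. The linear function with slope $\sup_nF(n)/n$ majorizes $F$, so $b_1^2\le\sup_nF(n)/n\to0$. ∎

The next lemma is the only place where isotropy is used.

**Lemma 2.** *Under (A1) there is $c_d>0$, depending only on $d$, such that $r(s)\le\bar F(t+c_d)$ whenever $t\ge0$ and $|s|\ge e^{-t}$.*

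*Proof.* By isotropy, $r(s)=\int\Omega(|\xi||s|)\,\nu(d\xi)$, where $\Omega$ is the Fourier transform of the uniform law on the unit sphere. Since $d\ge2$, the standard Bessel estimate gives $|\Omega(x)|\le\min\{1,C_dx^{-1/2}\}$ for some $C_d\ge1$.

Let $J\ge1$ be an integer random variable with $\mathbb P[J\ge i]=\min\{1,C_de^{(1-i)/2}\}$, and let $n=\lceil t\rceil$. The frequencies counted by $\sigma_j^2$, $j\ge2$, have $|\xi|>e^{j-1}$. For them $|\Omega(|\xi||s|)|\le\mathbb P[J\ge j-n]$. The same bound is trivial for $j=1$. Jensen's inequality now yields
$$r(s)\le\sum_j\sigma_j^2\,\mathbb P[n+J\ge j]=\mathbb E\,F(n+J)\le\bar F(n+\mathbb EJ).$$
Take $c_d=1+\mathbb EJ$. ∎

### A.3 Lemmas on Trees

**Lemma 3.** *Assume (A2) and put $a=(\log2)/k$. There is $A=A(d,k,L)>0$ with the following property. For every $M\ge1$ there are a set $T\subseteq\{0,1\}^M$ with at least $2^{M-1}$ elements and a map $\psi:T\to Z$ such that*
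$$|\psi(u)-\psi(u')|\ge\exp\{-an-A\log(n+2)\}$$
*whenever $u\ne u'$ have exactly $n$ initial digits in common.*

*Proof.* Shift the dyadic grid by a vector uniform on $[0,1]^d$. Call a point $s$ *good* if, for every $j\ge0$, its distance to the boundary of its half-open cube of side $2^{-j}$ is at least
$$\frac{2^{-j}}{16d(j+1)^2}.$$
A given point fails to be good with probability at most $\sum_{j\ge0}1/(8(j+1)^2)<1/4$. Fix a shift for which the good points have $\pi$-measure at least $3/4$.

Put $\eta_m=2^{-m}/(16m^2)$. Call $y\in[0,1)$ *good* if its distance to $2^{-m}\mathbb Z$ exceeds $\eta_m$ for every $m\ge1$. The good $y$ also have measure at least $3/4$.

Let $j_m$ be the least integer $j\ge0$ with $L(\sqrt d\,2^{-j})^k\le\eta_m$. By (A2), every cube of side $2^{-j_m}$ has $\pi$-measure at most $\eta_m$. Moreover,
$$j_m\log2\le am+C\log(m+1),\qquad C=C(d,k,L).$$

To every cube $Q$ of side $2^{-j}$, $0\le j\le j_M$, assign a half-open interval $I_Q\subseteq[0,1)$ of length $\pi(Q)$. Do this so that the intervals of the unit cubes partition $[0,1)$, and the intervals of the children of $Q$ partition $I_Q$.

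Draw $s$ from $\pi$, and then draw $y$ uniformly from the interval of the smallest of these cubes containing $s$. Then $y$ is uniform on $[0,1)$, so $s$ and $y$ are both good with probability at least $1/2$. Let $T$ consist of the words formed by the first $M$ binary digits of $y$ in such a good pair. Then $T$ has at least $2^{M-1}$ elements. For each $u\in T$ choose a corresponding good pair $(s,y)$, and set $\psi(u)=s$.

Suppose that $u$ and $u'$ first differ at digit $m=n+1$. A point of $2^{-m}\mathbb Z$ lies between $y$ and $y'$, so $|y-y'|>\eta_m$. Therefore $s$ and $s'$ lie in different cubes of side $2^{-j_m}$. Since $s$ is good,
$$|s-s'|\ge\frac{2^{-j_m}}{16d(j_m+1)^2}.$$
The bound on $j_m$ gives the claim. ∎

**Lemma 4.** *For every $\varepsilon>0$ there is $K$ such that the following holds for all $M\ge1$ and all $T\subseteq\{0,1\}^M$ with at least $2^{M-1}$ elements. With probability at least $1-\varepsilon$, some $u\in T$ satisfies*
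$$W_n(u)\ge\lambda_0n-Kn^{1/3},\qquad1\le n\le M. \tag{5}$$

*Proof.* Choose $h$ with $\exp(-p_02^{h-1})\le\varepsilon/2$. Then choose $K'$ such that, with probability at least $1-\varepsilon/2$, all words satisfy $W_n\ge\lambda_0n-K'$ for $n\le h$. This settles the case $M\le h$.

For $M>h$, consider the $2^h$ subtrees rooted at depth $h$. Let $f_i$ be the proportion of the leaves of subtree $i$ that belong to $T$. Then $\sum_if_i\ge2^{h-1}$.

By (J), with probability at least $p_0$, subtree $i$ has a leaf whose path from the root of that subtree respects the barrier in (J). Choose one such leaf uniformly at random. By the symmetry of the tree, its conditional law is uniform on all leaves of the subtree. Hence such a leaf exists in $T$ with probability at least $p_0f_i$.

The subtrees are independent, so all of them fail with probability at most $\exp(-p_0\sum_if_i)\le\varepsilon/2$. Thus (5) holds with $K=K'+a_0$. ∎

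### A.4 A Projection Lemma

**Lemma 5.** *If the projection of a compact set $Z$ onto a coordinate hyperplane has $(d-1)$-dimensional volume at least $p>0$, then $Z$ satisfies (A2) with $k=d-1$ and $L=\max\{1,2^{d-1}/p\}$.*

*Proof.* Send each point of the projection to the lowest point of $Z$ on its fibre. This map is Borel, because the height of that point is lower semicontinuous. Let $\pi$ be the image of the normalized Lebesgue measure on the projection. A ball of radius $\rho$ projects into a cube of side $2\rho$, so its $\pi$-measure is at most $(2\rho)^{d-1}/p$. ∎

## B Proofs of the Results in Section 3

In Sections B.1 and B.2, the letter $C$ denotes constants that depend only on $d,k,L,\varepsilon$.

### B.1 Proof of Theorem 1(i)

*Step 1: comparison with a tree.* Take $a,A,T,\psi$ from Lemma 3, and define
$$t_n=a(n+1)+A\log(n+2)+c_d\quad(n\ge0),$$
$$w_n=\sqrt{\bar F(t_n)-\bar F(t_{n-1})}\quad(n\ge1).$$
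The sequence $(t_n)$ is concave and increasing, and $\bar F$ is concave and non-decreasing. Hence $(w_n)$ is non-increasing.

Let $g_\emptyset$ and $g'_u$, $u\in T$, be independent standard normal variables, independent of the $g_v$ attached to non-empty words. Put
$$X(u)=\sqrt{\bar F(t_0)}\,g_\emptyset+\sum_{n=1}^Mw_ng_{u|n}+\sqrt{1-\bar F(t_M)}\,g_u'.$$
Each $X(u)$ has variance one. If $u\ne u'$ share exactly $n$ initial digits, then Lemmas 2 and 3 give
$${\rm Cov}\big(X(u),X(u')\big)=\bar F(t_n)\ge r\big(\psi(u)-\psi(u')\big).$$
By Slepian's inequality, $\sup_ZG$ is stochastically at least $\max_TX$.

*Step 2: a good path.* On the event of Lemma 4, let $u$ be the first word of $T$ that satisfies (5). Since $(w_n)$ is non-increasing and $n^{1/3}-(n-1)^{1/3}\le n^{-2/3}$, summation by parts gives
$$\begin{aligned}\sum_{n=1}^Mw_ng_{u|n}&=\sum_{n<M}(w_n-w_{n+1})W_n(u)+w_MW_M(u)\\&\ge\lambda_0\sum_{n\le M}w_n-K\sum_{n\le M}w_nn^{-2/3}.\end{aligned} \tag{6}$$

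Conditionally on the variables used to choose $u$, the other two terms of $X(u)$ form a centered normal variable. Its variance is $\bar F(t_0)+1-\bar F(t_M)$, which is at most $(t_0+1)b_1^2$ for large $M$. These terms therefore sum to at least $-Cb_1$ with conditional probability at least $1-\varepsilon$.

*Step 3: evaluation of (6).* Let $b(t)=b_{\lceil t\rceil}$ and $I_n=\int_{t_{n-1}}^{t_n}b(t)\,dt$. We have
$$w_n^2=\int_{t_{n-1}}^{t_n}b(t)^2\,dt,\qquad a\le t_n-t_{n-1}\le a+A/n,\qquad t_{n-1}\ge an.$$
By the Cauchy–Schwarz inequality and the monotonicity of $b$,
$$w_n\ge\frac{I_n}{\sqrt{t_n-t_{n-1}}}\ge\frac{I_n}{\sqrt a}-\frac{CI_n}n,\qquad\max\{w_n,I_n\}\le C\,b(an).$$
Furthermore,
$$\sum_{n\ge1}b(an)\,n^{-2/3}\le\int_0^\infty b(at)\,t^{-2/3}\,dt\le3a^{-1/3}\Delta,\qquad\int_0^{t_0}b(t)\,dt\le t_0b_1 .$$
Since $\lambda_0/\sqrt a=\sqrt{2k}$ and $b_1\le\Delta$, we obtain for all large $M$
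$$\mathbb P\Big[\sup\nolimits_ZG\ge\sqrt{2k}\int_0^{t_M}b(t)\,dt-C\Delta\Big]\ge1-2\varepsilon .$$

Let $M\to\infty$. Taking $Z=S$ and $\varepsilon<1/2$ shows that $\Lambda<\infty$, because $G$ is continuous. For general $Z$, replacing $\varepsilon$ by $\varepsilon/2$ proves (i). ∎

### B.2 Proof of Theorem 1(ii)

Let $G_1,G_2,\dots$ be independent smooth stationary Gaussian fields. The spectral measure of $G_1$ is the restriction of $\nu$ to $\{|\xi|\le e\}$. That of $G_j$, $j\ge2$, is its restriction to $\{e^{j-1}<|\xi|\le e^j\}$.

Fix $M$ with $b_M>0$. Put $\gamma_m=b_m-b_{m+1}$ for $m<M$, and $\gamma_M=b_M$. Then $\gamma_m\ge0$ and
$$G^{(M)}:=\sum_{j\le M}G_j=\sum_{m\le M}\gamma_mH_m,\qquad H_m=\sum_{j\le m}\frac{G_j}{b_j}. \tag{7}$$
By Lemma 1(b), $H_m$ has variance at most $m$. Its frequencies are bounded by $e^m$, so
$$\mathbb E\big(H_m(s)-H_m(s')\big)^2\le me^{2m}|s-s'|^2.$$
Compare $H_m$ with the linear field $\sqrt m\,e^m\langle\zeta,s\rangle$, where $\zeta$ is a standard normal vector. By the Sudakov–Fernique inequality, $\mathbb E\sup_BH_m\le\sqrt d$ for every ball $B$ of radius $e^{-m}/\sqrt m$. By (A3), at most $Le^{km}m^{k/2}$ such balls cover $Z$.

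Let $\lambda=\sqrt{2k}$. Apply Gaussian concentration to $\pm H_m$ on each ball and sum. This gives
$$\mathbb Ee^{\lambda R_m}\le K_0:=2Le^{\lambda\sqrt d},\qquad R_m=\sup\nolimits_Z|H_m|-\lambda m-\tfrac\lambda4\log m. \tag{8}$$
The weights satisfy
$$\sum_m\gamma_m=b_1,\qquad\sum_mm\gamma_m=\sum_{j\le M}b_j\le\Lambda,\qquad\sum_m\gamma_m\log m\le\sum_j\frac{b_j}j\le\Delta.$$
Hence (7) implies
$$\sup\nolimits_Z|G^{(M)}|\le\lambda\Lambda+\tfrac\lambda4\Delta+\sum_m\gamma_mR_m .$$
By Jensen's inequality and (8), $\mathbb E\exp(\lambda\sum_m\gamma_mR_m/b_1)\le K_0$. Markov's inequality now gives
$$\mathbb P\Big[\sup\nolimits_Z|G^{(M)}|\le\lambda\Lambda+\tfrac\lambda4\Delta+\tfrac{b_1}\lambda\log(K_0/\varepsilon)\Big]\ge1-\varepsilon .$$

If only finitely many $b_j$ are positive, then by Lemma 1(b) the field $G^{(M)}$ has the law of $G$ for the last such index. Otherwise $G^{(M)}$ converges in law to $G$ on every finite subset of $Z$. The bound then passes to $G$ on finite subsets, and to all of $Z$ by continuity. Since $b_1\le\Delta$, this proves (ii). ∎

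### B.3 Proof of Corollary 1

Apply Theorem 1 with $\varepsilon=\min\{\alpha,1-\alpha\}/2$. It gives $q_\alpha(Z)\ge\sqrt{2k}\Lambda-C\Delta$ under (A2), and $q_\alpha(Z)\le\sqrt{2k}\Lambda+C\Delta$ under (A3). Both bounds apply to $S$ with $k=d$. Eliminating $\Lambda$ proves the claim. ∎

### B.4 Proof of Proposition 1

The proof adapts the slowdown mechanism of Fang and Zeitouni (2012). Choose an isotropic $\nu$ with $\sigma_j=\kappa_n(2n-j)$ for $j\le n$, and $\sigma_j=0$ otherwise. Here $\kappa_n\asymp n^{-3/2}$ is the normalizing constant. Then $b_j=\sigma_j$ and $\Delta\asymp n^{-1/6}$.

Keep the notation of Section B.2 with $M=n$, and put $D_m=\lambda m-H_m$. For fixed $s$, the sequence $H_m(s)$ is a standard Gaussian random walk. By (7),
$$\lambda\Lambda-G=\kappa_n\Big(\sum_{m<n}D_m+nD_n\Big).$$
By (8), with probability tending to one, $D_m\ge-C\log n$ on $Z$ for all $m\le n$. Fix $\eta>0$. On this event and for large $n$, the inequality $G(s)\ge\lambda\Lambda-\eta\kappa_nn^{4/3}$ at a point $s\in Z$ implies
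$$\sum_{m\le n}|D_m(s)|\le2\eta n^{4/3},\qquad|D_n(s)|\le2\eta n^{1/3}. \tag{9}$$

We bound the probability of (9) for fixed $s$. Let $\tilde{\mathbb P}$ be the tilted law under which $D_m(s)$ is a standard Gaussian random walk. Then $d\mathbb P/d\tilde{\mathbb P}=\exp(\lambda D_n(s)-kn)$.

Let $\ell=\lceil256\eta^2n^{2/3}\rceil$. Under (9), the sum of $|D_m(s)|$ over some residue class modulo $\ell$ is at most $2\eta n^{4/3}/\ell$. Along that class the walk has at least $n/\ell-2$ increments. After division by $\sqrt\ell$, their absolute values sum to at most $n/(4\ell)$.

For a fixed class, these normalized increments are independent and standard normal under $\tilde{\mathbb P}$. A standard normal $g$ satisfies $\mathbb Ee^{-|g|}<e^{-1/2}$. By Markov's inequality, the event for one class therefore has $\tilde{\mathbb P}$-probability at most $e^{1-n/(4\ell)}$. Consequently,
$$\mathbb P[\text{(9) holds}]\le\ell\,\exp\Big(1-kn+2\lambda\eta n^{1/3}-\frac n{4\ell}\Big).$$
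Fix $\eta$ so small that this is at most $\exp(-kn-n^{1/3})$ for large $n$.

Cover $Z$ by at most $Le^{kn}n^{2k}$ balls of radius $e^{-n}n^{-2}$, and choose a point of $Z$ in each ball that meets $Z$. By a union bound, with probability tending to one, (9) fails at all these points.

On each ball, the difference between $G$ and its value at the chosen point has standard deviation $O(n^{-2})$. As in Section B.2, its expected supremum is also $O(n^{-2})$. By Gaussian concentration and a union bound, the largest absolute difference is $O_{\mathbb P}(n^{-3/2})$.

The same argument applies to $-G$. Thus
$$\sup\nolimits_Z|G|\le\lambda\Lambda-\tfrac12\eta\kappa_nn^{4/3}$$
with probability tending to one. Since $\kappa_nn^{4/3}\asymp\Delta$, the claim follows. ∎

## C Proofs of the Results in Section 4

### C.1 Proof of Theorem 2

Let $s$ and $s'$ be independent and uniform on $S$. With probability at least $v^2$, we have $\mu(s)\le c(s)$ and $\mu(s')\ge c(s')$. Join $s$ to $s'$ by changing one coordinate at a time. On this event the path meets $\mu_c^{-1}$, by the intermediate value theorem.

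The $i$-th segment of the path lies on a line in direction $i$ whose other coordinates are uniform on $[0,1]^{d-1}$. Hence the volumes of the $d$ coordinate projections of $\mu_c^{-1}$ sum to at least $v^2$. By Lemma 5, $\mu_c^{-1}$ satisfies (A2) with $k=d-1$ and $L=2^{d-1}d/v^2$. Both claims follow from Corollary 1. ∎

### C.2 Proof of Theorem 3

Dilations preserve (A1), so we may assume that ${\rm vol}(A)=1$. Lebesgue measure on $A$ verifies (A2) with $k=d$ and $L=2^d$.

The Loomis–Whitney inequality states that ${\rm vol}(A)^{d-1}$ is at most the product of the volumes of the $d$ coordinate projections of $A$. Thus one projection has volume at least one. Every line that meets $A$ also meets $\partial A$. By Lemma 5, $\partial A$ satisfies (A2) with $k=d-1$ and $L=2^{d-1}$.

The sets $B$ and $\partial B$ satisfy (A3) with $k=d$ and $k=d-1$, respectively, and with $L$ depending only on $d$. Apply Corollary 1 to the four sets and use $\Delta\le2$. ∎

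### C.3 Proof of Proposition 2

Choose $\rho'\in(\rho,q_\alpha(Z_0))$ and a finite set $Y\subset Z_0$ such that
$$p:=\mathbb P[\max\nolimits_Y|G|\le\rho']<1-\alpha.$$
Choose $\eta,\kappa>0$ with $(\rho+\eta)\sqrt{1+\kappa^{-2}}\le\rho'$. Let $G'$ be an independent copy of $G$. By tightness, there is a compact $\mathcal K\subset C(S)$ with $\mathbb P[\kappa G'\in\mathcal K]>p/(1-\alpha)$.

The set $\mathcal K$ is bounded and equicontinuous. Hence, for small $\tau$, the following holds for all $h\in\mathcal K$ and $y\in Y$. On the vertical line through $y$, the function $\mu_0+\tau h$ has a zero at a height within $\eta\tau$ of $1/2-\tau h(y)$.

If the two inclusions hold, this zero lies in the undecided region. Let $\hat z(y)$ be the height of the midpoint of the corresponding section, with $\hat z(y)=1/2$ if the section is empty. Put $\hat h(y)=(1/2-\hat z(y))/\tau$. The event in the proposition then implies
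$$\max\nolimits_Y|\hat h-h|\le\rho+\eta. \tag{10}$$

Now draw $h=\kappa G'$. The data are equivalent to $h+G$. Given the data, $h$ is Gaussian with $\kappa^2/(1+\kappa^2)$ times the covariance of $G$. By Anderson's inequality, (10) has probability at most $p$ under this mixture. The infimum over $\mathcal K$ is therefore at most $p/\mathbb P[\kappa G'\in\mathcal K]<1-\alpha$. ∎

### C.4 Proof of Proposition 3

Let $X_1,\dots,X_d$ be independent stationary Gaussian processes on $\mathbb R$ with covariance $e^{-n^2t^2}$. Put
$$G(s)=d^{-1/2}\sum_{i=1}^dX_i(s_i),\qquad m_n=\mathbb E\sup_{[0,1]}X_1 .$$
The values of $X_1$ at finitely many fixed points become independent as $n\to\infty$, so $m_n\to\infty$. For $c\in[0,1]$,
$$\mathbb E\sup_SG=\sqrt d\,m_n,\qquad\mathbb E\sup_{\mu_c^{-1}}G=\frac{d-1}{\sqrt d}\,m_n .$$
By Gaussian concentration applied to $\pm G$, each critical value differs from the corresponding expectation by at most a constant depending on $\alpha$. The ratio therefore tends to $(d-1)/d$. ∎
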